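# A short proof of the oracle inequalities for lasso penalized multiplicative regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wan and Chen, *AIMS Math.*, **11** (2026), stated nonasymptotic bounds for the prediction, $\ell_1$ and $\ell_q$ errors of the lasso penalized least product relative error (LPRE) estimator. Their statement has three misprints, each of which makes it false as printed. We exhibit these by an example and give a short, self-contained proof of the corrected theorem. As in the original, the tuning parameter must dominate the score at the true coefficient, the compatibility factor must be positive, and a curvature parameter $\tau$ must be small. The proof uses only the Karush-Kuhn-Tucker conditions and $e^x\ge 1+x$. The nonlinearity of the loss is absorbed in one line, with no localization, Taylor expansion, integration or transcendental equation. The condition $\tau\le e^{-1}$ is relaxed to $\tau<1$, and the factor lost relative to linear regression is reduced to $(1-\tau)^{-1}$.

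**Keywords:** compatibility factor; lasso; least product relative error; multiplicative regression model; oracle inequalities; symmetric Bregman divergence

**Mathematics Subject Classification:** 62J07, 62F10

## 1. Introduction

Prices, lifetimes and other positive responses are often better judged by relative than by absolute error. For such data, [3] studied the multiplicative regression model

$$\tilde Y=\exp(X^\top\beta)\,\epsilon, \tag{1.1}$$

with a covariate vector $X\in\mathbb R^p$ and a positive error $\epsilon$. Later, [4] proposed the smooth and convex least product relative error (LPRE) criterion, and [6] combined it with the adaptive lasso for variable selection.

Finite-sample bounds for the lasso penalized LPRE estimator are the main theorem of Wan and Chen [12, Theorem 3.1]. That theorem and its proof follow the treatment of the Cox model in [7], which is closely related to the general theory in [8]. The difficulty is a circularity. The assumptions concern only the Hessian at the true coefficient, and this Hessian describes the loss well only if the estimator is already known to be close. In [7, 12] the circle is broken by localization: one moves along the segment toward the estimator and shows that the path cannot leave the lower branch of an inequality $te^{-t}\le\tau$. Localization remains in use in recent work such as [9].

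A shorter route is known for other losses. For logistic regression, [2] derived global Taylor bounds from a bound on the third derivative and applied them to the lasso. For an exponential calibration loss, [10] integrated the Hessian along the segment, obtained a curvature factor $(1-e^{-x})/x$, and inverted an inequality of the form $1-e^{-x}\le\tau$. This is the closest argument that we know, and it already allows a threshold of the form $\tau<1$. (We describe the proof in [10] from memory; nothing below relies on it.) Separately, [5, Lemma 9] and [1, Lemma 7] used the rational curvature factor $1/(1+x)$ for logistic bandits. Our scalar inequality (3.4) is their bound for the exponential function.

The point of this paper is that the rational factor removes the circularity outright. Let $D$ be the symmetric Bregman (SB) divergence between the estimator and the truth, $Q$ its quadratic approximation, $r$ the $\ell_1$ error, and $K$ a bound on the entries of the covariates. The rational factor gives $Q\le D+KrD$. The usual lasso calculation bounds exactly the product $rD$ by a multiple of $Q$. Hence $Q\le D+\tau Q$, and no preliminary bound on $r$ is needed.

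Our contributions are as follows. First, we use this observation to prove all three oracle inequalities, assuming the usual bound on the score, a positive compatibility factor and $\tau<1$. This contains the theorem of [12] with its misprints corrected to agree with [7]. Second, we show that each correction is necessary, so the literal statement in [12] cannot be proved.

Section 2 fixes the model and the estimator. Section 3 contains the complete proof. Section 4 deals with the misprints, and Section 5 concludes.

## 2. Model and estimation method

### 2.1. Data and the penalized LPRE estimator

Let $(\tilde Y_i,X_i)$, $i=1,\dots,n$, follow (1.1) with true coefficient $\beta^o$, so that $\epsilon_i=\tilde Y_i\exp(-X_i^\top\beta^o)>0$. Our arguments are deterministic and need no distributional assumption. Up to an additive constant, the LPRE loss is

$$L_n(\beta)=\frac1n\sum_{i=1}^n\Big[\tilde Y_i e^{-X_i^\top\beta}+\tilde Y_i^{-1}e^{X_i^\top\beta}\Big].$$

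For $\lambda>0$, let $\hat\beta$ be any minimizer of $L_n(\beta)+\lambda\|\beta\|_1$. One exists because this function is continuous and coercive.

### 2.2. Derivatives and the Karush-Kuhn-Tucker conditions

Write $\dot l$ for the gradient of $L_n$ and $H$ for its Hessian at $\beta^o$. Then

$$\dot l(\beta^o+b)=\frac1n\sum_{i=1}^n\Big[\epsilon_i^{-1}e^{X_i^\top b}-\epsilon_ie^{-X_i^\top b}\Big]X_i,\qquad H=\frac1n\sum_{i=1}^n(\epsilon_i^{-1}+\epsilon_i)X_iX_i^\top. \tag{2.1}$$

Since $L_n$ is convex, its penalized minimizers are characterized by the Karush-Kuhn-Tucker (KKT) conditions

$$|\dot l_j(\hat\beta)|\le\lambda,\qquad \hat\beta_j\,\dot l_j(\hat\beta)=-\lambda|\hat\beta_j|,\qquad j=1,\dots,p. \tag{2.2}$$

## 3. Oracle inequalities

Let $\mathcal T=\{j:\beta_j^o\ne0\}$ and $d=|\mathcal T|$. Fix $\xi>1$ and consider the event

$$\mathfrak A=\Big\{\|\dot l(\beta^o)\|_\infty\le\frac{\xi-1}{\xi+1}\lambda\Big\}.$$

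Put $\Delta=\hat\beta-\beta^o$ and

$$r=\|\Delta\|_1,\qquad s=\|\Delta_{\mathcal T}\|_1,\qquad Q=\Delta^\top H\Delta,\qquad D=\Delta^\top\big(\dot l(\hat\beta)-\dot l(\beta^o)\big).$$

Thus $D$ is the SB divergence $D^s(\hat\beta,\beta^o)$, which measures prediction error, and $D\ge0$ by convexity. We begin with the standard basic inequality, as in [7, Lemma 3.1].

**Lemma 3.1.** *In the event $\mathfrak A$,*

$$D\le 2\lambda\Big(s-\frac{r}{\xi+1}\Big). \tag{3.1}$$

*Proof.* We have $\Delta_j=\hat\beta_j$ for $j\notin\mathcal T$, so (2.2) gives $\Delta^\top\dot l(\hat\beta)\le\lambda s-\lambda(r-s)$. In $\mathfrak A$ we also have $-\Delta^\top\dot l(\beta^o)\le\frac{\xi-1}{\xi+1}\lambda r$. Add the two bounds. □

Since $D\ge0$, (3.1) gives $r\le(\xi+1)s$. That is, $\Delta$ lies in the cone $\mathfrak C=\{b:\|b_{\mathcal T^c}\|_1\le\xi\|b_{\mathcal T}\|_1\}$. If $d=0$ this forces $\Delta=0$, so we assume $d\ge1$ from now on. The compatibility factor [11] and the weak cone invertibility factor [13] of $H$ are

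$$\kappa=\inf_{0\ne b\in\mathfrak C}\frac{d^{1/2}(b^\top Hb)^{1/2}}{\|b_{\mathcal T}\|_1},\qquad F_q=\inf_{0\ne b\in\mathfrak C}\frac{d^{1/q}\,b^\top Hb}{\|b_{\mathcal T}\|_1\|b\|_q},\quad 1\le q\le\infty. \tag{3.2}$$

The next lemma is the only place where the form of the loss matters.

**Lemma 3.2.** *Let $K=\max_i\|X_i\|_\infty$. Then*

$$Q\le D+KrD. \tag{3.3}$$

*Proof.* Let $g(u)=u(e^u-1)\ge0$. For every real $u$,

$$u^2\le(1+|u|)\,g(u). \tag{3.4}$$

For $u\ge0$ this follows from $e^u-1\ge u$, and for $u<0$ from $e^u\le1/(1+|u|)$. With $u_i=X_i^\top\Delta$, (2.1) gives

$$D=\frac1n\sum_{i=1}^n\big[\epsilon_i^{-1}g(u_i)+\epsilon_i\,g(-u_i)\big],\qquad Q=\frac1n\sum_{i=1}^n\big[\epsilon_i^{-1}u_i^2+\epsilon_i\,u_i^2\big].$$

Compare the sums term by term, using (3.4) and $|u_i|\le Kr$. □

**Theorem 3.1.** *Let $\xi>1$, $1\le q\le\infty$ and $K=\max_i\|X_i\|_\infty$. Suppose that $\kappa>0$, $F_q>0$ and*

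$$\tau=\frac{K(\xi+1)d\lambda}{2\kappa^2}<1.$$

*Then, in the event $\mathfrak A$,*

$$D^s(\hat\beta,\beta^o)\le\frac1{1-\tau}\cdot\frac{4\xi^2d\lambda^2}{(\xi+1)^2\kappa^2}, \tag{3.5}$$

$$\|\hat\beta-\beta^o\|_1\le\frac1{1-\tau}\cdot\frac{(\xi+1)d\lambda}{2\kappa^2}, \tag{3.6}$$

$$\|\hat\beta-\beta^o\|_q\le\frac1{1-\tau}\cdot\frac{2\xi d^{1/q}\lambda}{(\xi+1)F_q}. \tag{3.7}$$

*Proof.* We may assume $\Delta\ne0$. As $\Delta\in\mathfrak C$, we have $0<s^2\le dQ/\kappa^2$. Put $a=2\xi\lambda/(\xi+1)$. Since $r\ge s$, (3.1) gives $D\le as$. Also, $r\big(s-r/(\xi+1)\big)\le(\xi+1)s^2/4$ by completing the square. Hence (3.1) and (3.2) yield

$$D\cdot D\le a^2s^2\le\frac{a^2d}{\kappa^2}\,Q, \tag{3.8}$$

$$r\,D\le\frac{(\xi+1)\lambda}{2}s^2\le\frac{(\xi+1)d\lambda}{2\kappa^2}\,Q, \tag{3.9}$$

$$\|\Delta\|_q\,D\le a\,s\|\Delta\|_q\le\frac{a\,d^{1/q}}{F_q}\,Q. \tag{3.10}$$

Substituting (3.9) into (3.3) gives

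$$Q\le D+\tau Q.$$

Thus $D\ge(1-\tau)Q>0$. Dividing (3.8)–(3.10) by $D$ gives (3.5)–(3.7). □

The theorem of [12], with the corrections explained in Section 4, is a special case.

**Corollary 3.1.** *Let $\xi>1$, $q>1$, $\kappa>0$ and $F_q>0$. Suppose that*

$$\tau_2=\max_i\|X_i\|_2\,\frac{(\xi+1)d\lambda}{2\kappa^2}\le e^{-1},$$

*and let $\tilde t$ be the smaller solution of $te^{-t}=\tau_2$. Then, in the event $\mathfrak A$, (3.5)–(3.7) hold with $e^{\tilde t}$ in place of $1/(1-\tau)$.*

*Proof.* We have $\tau\le\tau_2<1$ and $e^{\tilde t}(1-\tau)\ge e^{\tilde t}(1-\tau_2)=e^{\tilde t}-\tilde t\ge1$. □

**Remark 1.** Theorem 3.1 is stronger than the corollary in three ways. It allows $\tau<1$. Its factor is smaller: at $\tau=\tau_2=e^{-1}$ it is about $1.58$ instead of $e$. It also uses $\max_i\|X_i\|_\infty$, as [7] does for differences of covariates, in place of $\max_i\|X_i\|_2$, which can be $\sqrt p$ times larger.

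**Remark 2.** Inequalities (3.8)–(3.10) are the calculation needed already for least squares, where $D=Q$. The whole extra cost of the LPRE loss is therefore Lemma 3.2 and one substitution.

The proof in [12] needs, in their place, two Taylor expansions, a comparison of Hessians at different points, monotonicity of the directional derivative along a ray, and an interval argument to exclude large solutions of $te^{-t}\le\tau$.

The route of [10], transferred to this loss, would integrate the Hessian to get $D\ge Q(1-e^{-Kr})/(Kr)$, deduce $1-e^{-Kr}\le\tau$, invert this to bound $r$, and put that bound back into the curvature factor. Keeping the exponential throughout can give the somewhat smaller factor $-\tau^{-1}\log(1-\tau)$. We forgo that refinement, which the theorem of [12] does not need, and so avoid the integration, the inversion and the second pass.

## 4. The printed statement and an example

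Write $CF$ for the compatibility factor of [12]. Under the condition $\max_i\|X_i\|_2(\xi+1)d\lambda/(2CF^2)\le e^{-1}$, and with $\tilde t$ defined from this quantity, the bounds printed in [12, Theorem 3.1] are

$$D\le\frac{4e^{\tilde t}\xi^2d\lambda^2}{2CF^2(\xi+1)^2},\qquad \|\Delta\|_1\le\frac{e^{\tilde t}(\xi+1)d\lambda}{2CF^2},\qquad \|\Delta\|_q\le\frac{2e^{\tilde t}\xi d^{1/q}\lambda}{F_q^2}. \tag{4.1}$$

They differ from Corollary 3.1, and from the corresponding formulas in [7, Theorem 3.1], in three places.

1. The definition [12, (3.2)] has $d$ in place of $d^{1/2}$, which would make $CF^2=d\kappa^2$. The proof there uses $CF^2=\kappa^2$; see [12, (3.9)].
2. The first bound has an extra factor $2$ in its denominator.
3. The third bound has $F_q^2$ in place of $(\xi+1)F_q$. The last display of the proof there leads to the bound $e^{\tilde t}(\xi+1)d^{1/q}\lambda/(2F_q)$. This also follows from Corollary 3.1, because $4\xi\le(\xi+1)^2$.

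One family of samples shows that all three corrections are needed.

**Example 4.1.** Fix $d\ge1$, $\xi>1$ and $h>0$, and put $c=(hd/2)^{1/2}$. Take $n=p=d$ and $\beta^o=(1,\dots,1)^\top$. Let $X_i=c\,e_i$, where $e_i$ is the $i$th coordinate vector, and let $\epsilon_i=e^{-\theta}$, where

$$\frac hc\sinh\theta=\frac{\xi-1}{\xi+1}\lambda.$$

This sample has positive probability under independent sampling with $X$ uniform on $\{ce_1,\dots,ce_d\}$ and $\log\epsilon$ uniform on $\{-\theta,\theta\}$.

By (2.1), $\dot l_j(\beta^o+b)=(h/c)\sinh(\theta+cb_j)$ and $H=(h\cosh\theta)I$. Hence $\mathfrak A$ holds. The cone is all of $\mathbb R^d$, and the Cauchy-Schwarz inequality gives $\kappa^2=F_2=h\cosh\theta$. For small $\lambda$, the conditions (2.2) are solved by

$$\Delta_j=-\frac{\theta+\operatorname{arsinh}(c\lambda/h)}{c},\qquad j=1,\dots,d,$$

since then $\hat\beta_j>0$ and $\dot l_j(\hat\beta)=-\lambda$.

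Let $\lambda\to0$. Then $\theta$, $\tau$ and $\tilde t$ tend to zero, so all the smallness conditions eventually hold. With $a=2\xi\lambda/(\xi+1)$ as before,

$$D\sim\frac{da^2}{h},\qquad \|\Delta\|_1\sim\frac{da}{h},\qquad \|\Delta\|_2\sim\frac{d^{1/2}a}{h}.$$

Write $CF^2=m\kappa^2$, where $m=d$ for the printed definition and $m=1$ for the intended one. For $q=2$, the ratios of the left sides to the right sides in (4.1) tend to

$$2m,\qquad \frac{4\xi m}{(\xi+1)^2},\qquad \frac{h}{\xi+1}.$$

For $d=2$, $\xi=3$ and $h=8$, these limits are $2m$, $3m/4$ and $2$. So the first and third bounds in (4.1) fail under either definition of $CF$, and the second fails under the printed definition.

For (3.5)–(3.7) with $q=2$, the corresponding limits are $1$, $4\xi/(\xi+1)^2$ and $1$. In particular, the leading constants in (3.5), and in (3.7) for $q=2$, cannot be lowered.

## 5. Conclusions

In the event $\mathfrak A$, and when the compatibility and cone invertibility factors are positive and $\tau<1$, the lasso penalized LPRE estimator satisfies the least squares bounds up to the factor $(1-\tau)^{-1}$. This includes the corrected main theorem of [12]. The proof works because the error term $KrD$ in the curvature bound is a quantity that the KKT conditions already control. The same proof applies to any convex differentiable loss that satisfies (3.3) for some constant $K$ and some nonnegative definite matrix $H$. As in [12], the result is conditional on $\mathfrak A$; bounding the probability of that event requires assumptions on the errors and is a separate question.
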